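# Estimating the class prior and posterior through an imperfect univariate transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, White and Radivojac showed that the class prior of a noisy positive-unlabeled problem is unchanged when each input is replaced by a one-to-one function of the exact labeled-versus-unlabeled posterior. A trained classifier is never exact. We determine, for every pair of distributions, the exact set of class priors that transforms of regret at most $\varepsilon$ can produce, where regret is measured by a proper loss or by the area under the ROC curve. The earlier theorem is the case $\varepsilon=0$. We then find the finite-sample minimax rate for estimating the prior from such a classifier, for every tail behavior of the posterior. The lower bound holds even for estimators that see the untransformed data. A sorting algorithm attains the rate without knowing the regret or the tails, up to an iterated logarithm that is unavoidable. The upper bound extends to any fixed number of classes.

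## 1 Introduction

In positive-unlabeled learning, the fraction of positives in the unlabeled sample is needed to turn a ranking into class probabilities. This class prior is hard to estimate when the inputs are high-dimensional and some of the labeled examples are negatives. A common remedy is to train a non-traditional classifier, which separates labeled from unlabeled examples (Elkan and Noto, 2008), and to estimate the prior from its scores.

Theorem 2 of Jain et al. (2016a) justifies this reduction when the score is a one-to-one function of the exact non-traditional posterior. It says nothing about a classifier that is only close to optimal. Later work gives consistency for converging classifiers (Lin and Long, 2018) and upper bounds in terms of the quality of the top-scoring bin (Garg et al., 2021; de Juan et al., 2026). These results do not determine how far a given excess risk can move the prior, or whether another use of the data could do better.

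We answer both questions. Theorem 1 gives the exact range of priors compatible with a given regret, with no regularity assumptions. Theorems 2 and 3 give matching finite-sample bounds. For example, suppose that a fraction $m$ of the inputs has posterior within $m^\theta$ of each extreme value. With $n$ observations and a score of square-loss regret $\varepsilon_2$ and AUC regret $\varepsilon_A$, the minimax error is of order
$$\min\big\{\varepsilon_2^{\theta/(1+2\theta)},\ \varepsilon_A^{\theta/(2+\theta)}\big\}+n^{-\theta/(1+2\theta)}.$$
Theorem 4 treats several classes. All proofs are in the Appendix.

## 2 Problem formulation

The unlabeled and labeled inputs have distinct distributions
$$\mu=\alpha\mu_1+(1-\alpha)\mu_0,\qquad \nu=\beta\mu_1+(1-\beta)\mu_0,\qquad 0\le\alpha<\beta\le1,$$
on an arbitrary measurable space. Let $\alpha^+=\max\{c:\mu\ge c\nu\}$ and $\beta^+=\max\{c:\nu\ge c\mu\}$. There is exactly one such representation in which neither component is a mixture containing the other (Scott et al., 2013; Jain et al., 2016a, Theorem 1). It has
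$$\alpha^*=\frac{\alpha^+(1-\beta^+)}{1-\alpha^+\beta^+},\qquad \beta^*=\frac{1-\beta^+}{1-\alpha^+\beta^+},\qquad \mu_1^*=\frac{\nu-\beta^+\mu}{1-\beta^+}.\tag{1}$$
The targets are $\alpha^*$, $\beta^*$ and the class posterior $p=d(\alpha^*\mu_1^*)/d\mu$.

An observation is a pair $(X,S)$, where $X\sim\nu$ given $S=1$ and $X\sim\mu$ given $S=0$. Write $\pi=P(S=1)\in(0,1)$, and let $\eta=P(S=1\mid X)$ be the non-traditional posterior. Its essential infimum and supremum are $a$ and $b$. Posterior errors are measured by $\|f\|_\mu=E[\,|f|\mid S=0]$.

A *transform* $\tau$ is any measurable function of $X$ and, possibly, of independent random numbers. Put $\eta_\tau=E[\eta\mid\tau]$, and let $a_\tau,b_\tau$ be its essential infimum and supremum. We call $\tau$ *informative* if its distributions under $\mu$ and $\nu$ differ. In that case $\alpha_\tau^+,\beta_\tau^+,\alpha_\tau^*,\beta_\tau^*,p_\tau$ denote the quantities above, computed from those two distributions.

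## 3 Identifiability

What is identified after a transform depends only on the endpoints $a_\tau$ and $b_\tau$. Define
$$A(a,b)=\frac{(1-b)(\pi-a)}{(1-\pi)(b-a)},\quad B(a,b)=\frac{b(\pi-a)}{\pi(b-a)},\quad F_{a,b}(z)=\frac{(1-b)(z-a)}{(b-a)(1-z)},$$
with $F_{a,1}=0$. On $a<\pi<b$, both $A$ and $B$ are nonincreasing in each argument. The first two statements below are essentially known (Menon et al., 2015; Jain et al., 2016b).

**Lemma 1 (Endpoints).** *Let $\tau$ be informative.*

1. *$a\le a_\tau<\pi<b_\tau\le b$, and $\alpha_\tau^*=A(a_\tau,b_\tau)$, $\beta_\tau^*=B(a_\tau,b_\tau)$, $p_\tau=F_{a_\tau,b_\tau}(\eta_\tau)$.*
2. *The equalities $(\alpha_\tau^*,\beta_\tau^*)=(\alpha^*,\beta^*)$, $(\alpha_\tau^+,\beta_\tau^+)=(\alpha^+,\beta^+)$ and $(a_\tau,b_\tau)=(a,b)$ are equivalent.*
3. *If $0\le a'<b'\le1$ and $g$ is a transform with values in $[a',b']$, then*
$$\|F_{a',b'}(g)-p\|_\mu\le\frac{2\big(E|g-\eta|+\max\{|a'-a|,|b'-b|\}\big)}{(1-\pi)(b-a)}.$$

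## 4 Univariate transformation

A *regret* $R$ is either of
$$R_\phi(\tau)=E\phi(\eta)-E\phi(\eta_\tau),\qquad R_{\rm AUC}(\tau)=\mathrm{AUC}(\eta)-\mathrm{AUC}(\eta_\tau).$$
Here $\phi$ is any continuous convex function on $[0,1]$. The AUC is taken with respect to $S$, with ties counted as one half. If $-\phi$ is the minimal conditional risk of a loss, then $R_\phi(\tau)$ is at most the excess risk of any classifier computed from $\tau$. The square loss corresponds to $\phi(z)=z^2-z$, for which $R_\phi(\tau)=E(\eta-\eta_\tau)^2$.

Let $q$ be the nonincreasing quantile function of $\eta$, and let $Q(m)=\int_0^m q$. For $a\le a'\le\pi\le b'\le b$, cut this concave curve by two lines:
$$Q_{a',b'}(m)=\min\{Q(m),\ b'm,\ \pi-a'(1-m)\}.$$
The cost of the cut, for $R_\phi$ and $R_{\rm AUC}$ respectively, is
$$\Psi(a',b')=\int_0^1\big[\phi(q)-\phi(Q_{a',b'}')\big],\qquad \Psi(a',b')=\frac{\int_0^1(Q-Q_{a',b'})}{\pi(1-\pi)}.\tag{2}$$
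In particular, $\Psi(\pi,\pi)$ is the regret of a constant transform.

**Theorem 1 (Exact distortion of the class prior).** *Fix any $\mu\ne\nu$, any $\pi\in(0,1)$ and any regret $R$.*

1. *Every transform satisfies $R(\tau)\ge\Psi(a_\tau,b_\tau)$. For all $a\le a'<\pi<b'\le b$, some univariate transform has endpoints $(a',b')$ and regret exactly $\Psi(a',b')$. The same transform works for all regrets.*
2. *For $0\le\varepsilon<\Psi(\pi,\pi)$, let*
$$a_\varepsilon=\max\{a':\Psi(a',b)\le\varepsilon\},\qquad b_\varepsilon=\min\{b':\Psi(a,b')\le\varepsilon\}.$$
*Every transform of regret at most $\varepsilon$ is informative, and*
$$\{\alpha_\tau^*:R(\tau)\le\varepsilon\}=\big[A(a_\varepsilon,b),\,A(a,b_\varepsilon)\big],\qquad \{\beta_\tau^*:R(\tau)\le\varepsilon\}=\big[B(a_\varepsilon,b),\,B(a,b_\varepsilon)\big].$$
3. *If $\phi$ is strictly convex or $R=R_{\rm AUC}$, these intervals shrink to $\{\alpha^*\}$ and $\{\beta^*\}$ as $\varepsilon\downarrow0$, and equal them at $\varepsilon=0$.*
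4. *For the square loss, every transform of regret at most $\varepsilon<\Psi(\pi,\pi)$ satisfies*
$$\|p_\tau-p\|_\mu\le\frac{2\big(\sqrt\varepsilon+\max\{a_\varepsilon-a,\ b-b_\varepsilon\}\big)}{(1-\pi)(b-a)}.$$

If $\tau=H\circ\eta$ with $H$ one-to-one and Borel, then $\eta_\tau=\eta$ and every regret is zero. The case $\varepsilon=0$, with Lemma 1, therefore gives Theorem 2 of Jain et al. (2016a), including its posterior formula and without its assumption of densities. That paper defines $\alpha_\tau^*$ and $\beta_\tau^*$ through the image of $\mu_1^*$. By (1), the two definitions agree whenever $(\alpha^+,\beta^+)$ is preserved.

The largest overestimate comes from the transform that merges the highest values of $\eta$ and keeps the others. This makes the bound easy to evaluate.

**Corollary 1 (Two examples).** *Let $\omega(\varepsilon)=\max\{\alpha_\tau^*-\alpha^*:R(\tau)\le\varepsilon\}$, and let $\varepsilon\downarrow0$.*

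1. *If $q(u)=b-cu^\theta$ near $0$, with $c,\theta>0$, then $\omega(\varepsilon)\asymp\varepsilon^{\theta/(1+2\theta)}$ for the square loss and $\omega(\varepsilon)\asymp\varepsilon^{\theta/(2+\theta)}$ for the AUC.*
2. *If $\mu_0=N(0,1)$ and $\mu_1=N(\Delta,1)$ with $\Delta>0$, then $\omega(\varepsilon)\asymp\exp\big(-\Delta\sqrt{2\log(1/\varepsilon)}\big)$ for the square loss.*

Thus, even for Gaussian classes, no power of the regret bounds the error in the prior.

## 5 Algorithms

We now observe $n\ge4$ independent copies of $(X,S)$ and are given a real-valued score $\tau(x)$, trained on separate data. The score has *accuracy* $(\varepsilon_2,\varepsilon_A)$ if
$$\inf_h E\big(\eta-h(\tau)\big)^2\le\varepsilon_2,\qquad \mathrm{AUC}(\eta)-\mathrm{AUC}(\tau)\le\varepsilon_A,$$
where $h$ ranges over nondecreasing maps into $[0,1]$. Neither condition requires calibration, and either may be dropped by setting its bound to $\infty$.

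No rate holds uniformly over all distributions (Blanchard et al., 2010), so we index problems by their tails. A nondecreasing $\Gamma:(0,1/8]\to[0,1]$ is a *profile* of the problem if
$$P\big(\eta\ge b-\Gamma(m)\big)\ge m\quad\text{and}\quad P\big(\eta\le a+\Gamma(m)\big)\ge m\qquad\text{for all }m\in(0,1/8].$$
Every problem has a profile with $\Gamma(0+)=0$.

Fix $c_0\in(0,1/4]$. Let $\mathcal P(\Gamma,\varepsilon_2,\varepsilon_A)$ consist of all problems and scores with profile $\Gamma$, accuracy $(\varepsilon_2,\varepsilon_A)$ and $\min\{\pi,1-\pi,b-a\}\ge c_0$. For $\delta\in(0,1/8]$, put $\ell=\log(1/\delta)$ and
$$e(m)=\min\Big\{\sqrt{\frac{\varepsilon_2}{m}},\ \frac{\varepsilon_A}{m^2}\Big\},\qquad \rho=\min\Big\{1,\ \inf_{0<m\le1/8}\Big[\Gamma(m)+e(m)+\sqrt{\frac{\ell}{nm}}\Big]\Big\}.\tag{3}$$
Let $\bar\rho$ be the same expression with $\ell$ replaced by $\ell+\log\log(1/m)$.

**Two classes.** The algorithm takes $O(n\log n)$ time.

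1. Sort the sample by decreasing score, breaking ties at random.
2. For $1\le j\le\log_2n$, set $k_j=\lceil2^{-j}n\rceil$, $\lambda_j=\log(20j^2/\delta)$ and $r_j=\sqrt{\lambda_j/k_j}$. Let $T_j^+$ and $T_j^-$ be the means of $S$ over the first and the last $k_j$ points.
3. Put $\hat b=\max_j(T_j^+-r_j)$ and $\hat a=\min_j(T_j^-+r_j)$. Let $\hat\pi$ be the mean of $S$.
4. Output $\hat\alpha=A(\hat a,\hat b)$ and $\hat\beta=B(\hat a,\hat b)$, evaluated with $\hat\pi$ and clipped to $[0,1]$. Output $\hat p=F_{\hat a,\hat b}(g)$, where $g$ is $\tau$ clipped to $[\hat a,\hat b]$. If $\hat a\ge\hat b$ or $\hat\pi\in\{0,1\}$, output zeros.

The *tuned* version uses a single $j$, chosen from $(\Gamma,\varepsilon_2,\varepsilon_A,n,\delta)$, and takes $\lambda_j=\log(20/\delta)$.

**Theorem 2 (Upper bounds).** *There is a constant $C$, depending only on $c_0$, such that each statement holds with probability at least $1-\delta$. For the tuned version, $\bar\rho$ may be replaced by $\rho$.*

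1. *On $\mathcal P(\Gamma,\varepsilon_2,\varepsilon_A)$, we have $|\hat\alpha-\alpha^*|+|\hat\beta-\beta^*|\le C\bar\rho$.*
2. *If in addition $E(\tau-\eta)^2\le\varepsilon_2$ and $\varepsilon_A=\infty$, then $\|\hat p-p\|_\mu\le C\bar\rho$.*
3. *Suppose that no score is given, but $\eta$ lies in a known set of at most $N$ functions into $[0,1]$. Fit $\tau$ by least squares on half of the sample and run the algorithm on the other half. Then both bounds hold with $\varepsilon_2=(\log N)/n$ and $\varepsilon_A=\infty$.*

**Several classes.** Let $S\in\{1,\dots,M\}$ index the samples and $Y\in\{1,\dots,K\}$ the hidden classes. Here $2\le K\le M$, and $X$ is independent of $S$ given $Y$. Let $V$ be the matrix with columns $v_y=P(S=\cdot\mid Y=y)$. The vector $\eta=P(S=\cdot\mid X)$ lies in their convex hull. Norms of vectors are Euclidean.

**Theorem 4 (Several classes).** *Suppose that the least singular value of $V$ and all $P(S=s)$ are at least $c_0$. Suppose also that $P(\|\eta-v_y\|\le\Gamma(m))\ge m$ for all $y$ and all $m\le1/(4K)$. Let $\tau$ be a probability-vector score with $E\|\tau-\eta\|^2\le\varepsilon_2$.*

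*There is an estimator, based on finitely many univariate transforms $\langle w,\tau\rangle$ and not depending on $\Gamma$ or $\varepsilon_2$, with the following guarantee. With probability at least $1-\delta$, it recovers all proportions $P(Y=y\mid S=s)$, up to a relabeling of the classes, within $C(M,c_0)\bar\rho$. Here $\bar\rho$ is computed with $\varepsilon_A=\infty$ and $m\le1/(4K)$.*

## 6 Optimality

The next theorem is the converse of Theorem 2. Its estimators may use the raw inputs and the whole function $\tau$. Except in Statement 4, they may also know $\Gamma$, $\varepsilon_2$ and $\varepsilon_A$.

**Theorem 3 (Lower bounds).** *Fix any $\Gamma,\varepsilon_2,\varepsilon_A,n$ and $\delta\le1/8$.*

1. *For every estimator, there is a member of $\mathcal P(\Gamma,\varepsilon_2,\varepsilon_A)$ on which $|\hat\alpha-\alpha^*|\ge\rho/512$ with probability greater than $\delta$. The same holds for $\beta^*$.*
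2. *If $\varepsilon_2\ge\ell/n$ and $\varepsilon_A=\infty$, this remains true among scores with $E(\tau-\eta)^2\le\varepsilon_2$, and it also holds for $\|\hat p-p\|_\mu$.*
3. *For $N\ge16$, all three lower bounds hold in the setting of Statement 3 of Theorem 2, for some set of at most $N$ functions, with $\varepsilon_2=(\log N)/n$ and $\varepsilon_A=\infty$.*
4. *Let $\Gamma_\theta(m)=m^\theta$. Every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in[1/2,1]}\ \sup_{\mathcal P(\Gamma_\theta,0,0)}P\Big(|\hat\alpha-\alpha^*|\ge\tfrac1{24}\Big(\frac{\log\log n}{n}\Big)^{\theta/(1+2\theta)}\Big)\ge\frac12.$$

Hence $\rho$ is the minimax rate for every profile, with constants independent of the profile. Statement 3 shows that training a classifier and then working in one dimension remains optimal when the cost of training is counted. Statement 4 shows that no estimator attains $\rho$ for all profiles at once, and that the iterated logarithm in $\bar\rho$ is the right price for polynomial profiles.

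## 7 Related work

Exact prior-preserving transforms are due to Jain et al. (2016a,b), with related statements by Lin and Long (2018) and Ivanov (2019). Bonnet-Guerrini et al. (2026) give a multiclass version for the exact posterior under an anchor condition. Lin and Long also prove consistency when the classifier converges and the ideal score has a bounded density.

Our estimator belongs to the family that optimizes a confidence bound over candidate sets (Blanchard et al., 2010; Reeve and Kabán, 2019; Garg et al., 2021). The closest finite-sample results are those of de Juan et al. (2026). They bound the error by the impurity of a bin, an excess risk at the selected threshold or cost, and a sampling term. They already note the rate $n^{-\theta/(1+2\theta)}$ for a well-chosen bin mass. Their algorithms take a minimum bin size as input, and their analysis assumes a diagonally dominant noise matrix. Theorem 4 needs neither. Reeve and Kabán obtain minimax classification rates under smoothness assumptions on the input space. To our knowledge, the exact intervals of Theorem 1 and the minimax rate (3) are new.

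Several of our tools come from other areas. Theorem 1 uses the comparison of experiments (Blackwell, 1953) and the lattice structure of the convex order (Kertz and Rösler, 2000). Its merging transforms are known in information design as censorship (Kolotilin et al., 2022). Minimax analysis relative to a black-box estimate follows Balakrishnan et al. (2023), and Gu (2026) makes a comparison like that in Statement 3 of Theorem 3 for a semiparametric problem. Armstrong (2015) found an iterated-logarithm price in adaptive one-sided testing, including tests on the proportion of true null hypotheses. The maximum-volume step in the proof of Theorem 4 is borrowed from spectral unmixing (Winter, 1999).

## 8 Conclusion

The largest change that a transform of given regret can make to the class prior is determined exactly by cutting one concave curve with two lines. In finite samples, the tails of that curve determine the minimax error, and sorting the scores attains it. Our finite-sample constants depend on the balance and separation of the two samples, and the score must be trained on separate data. For more than two classes we prove only an upper bound and do not optimize its dependence on $M$.

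# Appendix

## A Identifiability proofs

**Proof of Lemma 1.**

**Statement 1:** The variable $\eta_\tau$ lies in $[a,b]$ and has mean $\pi$. Relative to the law of $\tau$, the images of $\mu$ and $\nu$ have densities $(1-\eta_\tau)/(1-\pi)$ and $\eta_\tau/\pi$. They differ exactly when $\eta_\tau$ is not constant, and then $a_\tau<\pi<b_\tau$. Taking essential infima of the two density ratios gives
$$\alpha_\tau^+=\frac{\pi(1-b_\tau)}{(1-\pi)b_\tau},\qquad \beta_\tau^+=\frac{(1-\pi)a_\tau}{\pi(1-a_\tau)}.\tag{4}$$
Substituting in (1) gives the three formulas.

**Statement 2:** The map (4) is one-to-one. So is the map from $(\alpha^+,\beta^+)$ to $(\alpha^*,\beta^*)$, because $\alpha^+=\alpha^*/\beta^*$ and $\beta^+=(1-\beta^*)/(1-\alpha^*)$.

**Statement 3:** Put $d=\max\{|a'-a|,|b'-b|\}$, $r=(\eta-a)/(b-a)$, $r'=(g-a')/(b'-a')$ and $p'=F_{a',b'}(g)$. Then $r',p'\in[0,1]$, and
$$(b-a)(r-r')=\eta-g+(a'-a)(1-r')+(b'-b)r',$$
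$$(1-\eta)(p-p')=(1-b)r-(1-b')r'+(\eta-g)p'.$$
Hence
$$(1-\eta)|p-p'|\le|r-r'|+d+|\eta-g|\le\frac{2(|\eta-g|+d)}{b-a}.$$
Take expectations and divide by $1-\pi$. ∎

## B Proofs for the univariate transform

For a real score, let $W$ be its upper quantile rank with ties broken at random. Thus $W$ is uniform on $(0,1)$, and small values of $W$ correspond to high scores. Put $G(m)=E[\eta;W\le m]$. The ROC curve consists of the points $\big((m-G(m))/(1-\pi),\,G(m)/\pi\big)$, so
$$\mathrm{AUC}=\frac{\int_0^1G-\pi^2/2}{\pi(1-\pi)}.\tag{5}$$
For the score $\eta$ we write $U$ for the rank. Then $\eta=q(U)$ and $G=Q$. Moreover,
$$Q(m)=\max\{E[\eta\xi]:0\le\xi\le1,\ E\xi=m\}.\tag{6}$$

**Proof of Theorem 1.** Let $Q_\tau$ be the integrated nonincreasing quantile function of $\eta_\tau$. The regret $R(\tau)$ is given by (2) with $Q_\tau$ in place of $Q_{a',b'}$; for the AUC this follows from (5).

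Among concave curves from $(0,0)$ to $(1,\pi)$ with slopes in $[0,1]$, lowering the curve cannot decrease this expression. That is clear for the AUC. For $R_\phi$, any such curve $\tilde Q$ satisfies $\int_0^1(\tilde Q'-c)_+=\max_m\{\tilde Q(m)-cm\}$. The claim follows because $\phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(z-c)_+$.

**Statement 1:** Since $E[\eta_\tau\xi]=E[\eta\,E(\xi\mid\tau)]$, equation (6) gives $Q_\tau\le Q$. The slopes of $Q_\tau$ lie in $[a_\tau,b_\tau]$, so $Q_\tau\le Q_{a_\tau,b_\tau}$. This proves the inequality.

For attainment, note that $Q_{a',b'}$ has slope $b'$ at $0$ and slope $a'$ at $1$. It therefore suffices to construct $\tau$ with $Q_\tau=Q_{a',b'}$. By concavity,
$$\{m:Q(m)\ge b'm\}=[0,u],\qquad \{m:Q(m)\ge\pi-a'(1-m)\}=[v,1],$$
where $u<1$ and $v>0$. Equality holds at $u$ and at $v$, respectively.

Suppose $u\le v$. Let $\tau$ equal $b'$ on $\{U\le u\}$, $\eta$ on $\{u<U\le v\}$ and $a'$ on $\{U>v\}$. This replaces $\eta$ by its mean on each of the two outer sets, so $\eta_\tau=\tau$. On the three intervals, $Q_\tau$ equals the first line, $Q$ and the second line, in that order. This curve is $Q_{a',b'}$.

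Suppose $u>v$. Then $Q_{a',b'}$ is the minimum of the two lines. They meet at $m_0=(\pi-a')/(b'-a')$, and $Q(m_0)\ge b'm_0$. With probability $(b'-\pi)m_0/(Q(m_0)-\pi m_0)$, let $\tau=\mathbf 1\{U\le m_0\}$. Otherwise let $\tau$ be an independent Bernoulli$(m_0)$ variable. Then $P(\tau=1)=m_0$ and $E[\eta;\tau=1]=b'm_0$. So $\eta_\tau$ equals $b'$ with probability $m_0$ and $a'$ otherwise, as required.

**Statement 2:** The function $\Psi$ is nondecreasing in $a'$ and nonincreasing in $b'$. It is continuous, because uniform convergence of concave curves implies convergence of their slopes almost everywhere. Also $\Psi(a,b)=0$ and $\Psi(\pi,b)=\Psi(a,\pi)=\Psi(\pi,\pi)$. Thus $a_\varepsilon$ and $b_\varepsilon$ exist, and $a_\varepsilon<\pi<b_\varepsilon$.

If $R(\tau)\le\varepsilon$, then $\eta_\tau$ is not constant. Statement 1 gives $a_\tau\le a_\varepsilon$ and $b_\tau\ge b_\varepsilon$. Monotonicity of $A$ and $B$ places $\alpha_\tau^*$ and $\beta_\tau^*$ in the stated intervals.

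Conversely, consider the path from $(a_\varepsilon,b)$ to $(a,b)$ to $(a,b_\varepsilon)$. Each of its points is attained with regret at most $\varepsilon$. Since $A$ and $B$ are continuous along the path, every value in the intervals occurs.

**Statement 3:** Let $\pi<b'<b$. Then $Q_{a,b'}\ne Q$, so $\Psi(a,b')>0$ for the AUC. The attaining transform has $\eta_\tau\ne\eta$ with positive probability, so strict conditional Jensen gives $\Psi(a,b')>0$ for strictly convex $\phi$. Hence $b_0=b$ and $b_\varepsilon\uparrow b$. The lower endpoint is symmetric.

**Statement 4:** Apply Statement 3 of Lemma 1 with $g=\eta_\tau$, using $E|\eta-\eta_\tau|\le\sqrt\varepsilon$. ∎

**Proof of Corollary 1.** Since $\partial A/\partial b<0$, we have $\omega(\varepsilon)\asymp b-b_\varepsilon$.

**Statement 1:** For small $m$, merging $\{U\le m\}$ lowers the upper endpoint by $t=cm^\theta/(1+\theta)$. By (2), the cost is $mt^2\theta^2/(1+2\theta)$ for the square loss and $m^2t\theta/\big(2(2+\theta)\pi(1-\pi)\big)$ for the AUC. Set the cost equal to $\varepsilon$ and solve for $t$.

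**Statement 2:** The function $\eta$ is increasing, and $b-\eta(x)\asymp e^{-\Delta x}$ as $x\to\infty$. The upper $m$-quantile of $X$ is $\sqrt{2\log(1/m)}+O(1)$. Therefore
$$\gamma(m):=b-q(m)\asymp\exp\big(-\Delta\sqrt{2\log(1/m)}\big).$$
Merging $\{U\le\varepsilon\}$ costs at most $\varepsilon$ and lowers the endpoint by at least $\gamma(\varepsilon/2)/2\asymp\gamma(\varepsilon)$.

Conversely, $R(\tau)\ge m\,(q(m)-b_\tau)_+^2$ for every $m$, so $b-b_\varepsilon\le\gamma(m)+\sqrt{\varepsilon/m}$. Take $m=\varepsilon/\gamma(\varepsilon)^2$. Then $\sqrt{\log(1/m)}=\sqrt{\log(1/\varepsilon)}+O(1)$, so both terms are $O(\gamma(\varepsilon))$. ∎

## C Proofs for the algorithms

**Lemma 2 (Top bin).** *Fix $m\le1/8$ and $\lambda>0$. Suppose that $0\le\eta\le b\le1$, that $P(\eta\ge b-\Gamma(m))\ge m$, and that the score has accuracy $(\varepsilon_2,\varepsilon_A)$. Here $b$ need only be an upper bound for $\eta$. Let $j$ satisfy $m/8<2^{-j}\le m/4$. With probability at least $1-2\exp(-\lambda)$, the mean of $b-\eta(X_i)$ over the $\lceil2^{-j}n\rceil$ top-scoring points is at most*
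$$16\Gamma(m)+32e(m)+\frac{32\lambda}{nm}.$$

**Proof:** The function $D(u)=bu-G(u)$ is nondecreasing. Also $bu-Q(u)\le m\Gamma(m)$ for $u\le m$.

Put $I=\mathbf 1\{U\le m\}-\mathbf 1\{W\le m\}$. For nondecreasing $h$ we have $E[h(\tau)I]\le0$, and so $Q(m)-G(m)\le E[(\eta-h(\tau))I]$. By Cauchy–Schwarz,
$$D(m/2)\le D(m)\le m\Gamma(m)+\sqrt{2m\varepsilon_2}.$$
Next, $G\le Q$ by (6), so (5) gives
$$\varepsilon_A\ge\int_{m/2}^m(Q-G)\ge\frac m2\big(D(m/2)-m\Gamma(m)\big).$$
Together these give $D(m/2)\le m\big(\Gamma(m)+2e(m)\big)$.

The lemma is trivial if $nm\le32\lambda$. Otherwise, by Chernoff's bound, at least $nm/4$ points have $W_i\le m/2$, except with probability $\exp(-nm/16)\le\exp(-\lambda)$. These points then include the top $\lceil2^{-j}n\rceil$.

The variables $Z_i=(b-\eta(X_i))\mathbf 1\{W_i\le m/2\}$ lie in $[0,1]$ and have mean $D(m/2)$. Hence $E\exp(Z_i)\le\exp(2D(m/2))$. By Markov's inequality, $\sum_iZ_i\le2nD(m/2)+\lambda$ except with probability $\exp(-\lambda)$. Divide by $\lceil2^{-j}n\rceil\ge nm/8$. ∎

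**Proof of Theorem 2.** All errors are bounded, so we may assume that $\bar\rho$ is below a small constant depending on $c_0$.

**Statement 1:** Choose $m$ at which the bracket defining $\bar\rho$ is at most $2\bar\rho$, and take $j^*$ as in Lemma 2. Then $nm\ge8$, so $j^*\le\log_2n$. Also $\lambda_{j^*}\le C(\ell+\log\log(1/m))$. Thus $r_{j^*}$ and $\lambda_{j^*}/(nm)$ are both at most $C\bar\rho$.

Condition on the inputs and the tie-breaking. By Hoeffding's inequality, every $T_j^\pm$ is within $r_j$ of the corresponding mean of $\eta(X_i)$, except with probability $\sum_j4\exp(-2\lambda_j)\le\delta/4$.

Apply Lemma 2 with $\lambda=\lambda_{j^*}$, both to $(\eta,\tau)$ and to $(1-\eta,-\tau)$. This fails with probability at most $\delta/5$. Finally, $|\hat\pi-\pi|\le\sqrt{\ell/n}$ except with probability $2\delta^2\le\delta/4$. Outside these events,
$$0\le b-\hat b\le C\bar\rho,\qquad 0\le\hat a-a\le C\bar\rho,\qquad|\hat\pi-\pi|\le\bar\rho.$$
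The functions $A$ and $B$ are Lipschitz in $(a,b,\pi)$ on the region $\min\{\pi,1-\pi,b-a\}\ge c_0/2$, which proves the claim. For the tuned version, choose $m$ from the bracket defining $\rho$ and use only $j^*$.

**Statement 2:** On the same event, $|g-\eta|\le|\tau-\eta|+C\bar\rho$. Also $E|\tau-\eta|\le\sqrt{\varepsilon_2}\le\rho$. Apply Statement 3 of Lemma 1.

**Statement 3:** For a candidate $f$, put $Z=(S-f)^2-(S-\eta)^2$ and $d^2=E(f-\eta)^2$. Then $|Z|\le1$, $EZ=d^2$ and $EZ^2\le4d^2$. By Bernstein's inequality, $f$ fits $n'=\lfloor n/2\rfloor$ points at least as well as $\eta$ with probability at most $\exp(-n'd^2/10)$. A union bound gives $E(\tau-\eta)^2\le10\log(2N/\delta)/n'$ with probability at least $1-\delta/2$. Apply Statements 1 and 2 at level $\delta/2$. These substitutions increase $\rho$ and $\bar\rho$ by at most a constant factor. ∎

**Proof of Theorem 4.** Constants now depend on $M$ and $c_0$. We clip the final estimates to $[0,1]$, so we may again assume that $\bar\rho$ is small.

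*Candidates.* Let $\mathcal W$ be a finite $(c_0/4)$-net of the unit sphere of $\mathbb R^M$. For each $w\in\mathcal W$, sort the sample by $\langle w,\tau\rangle$. Over the top $k_j$ points, let $\hat v_{w,j}$ be the vector of frequencies of $S$, and let $z_{w,j}$ be the mean of $\eta$.

Put $\lambda_j=\log(20M|\mathcal W|j^2/\delta)$ and $r_j=\sqrt{M\lambda_j/k_j}$. By Hoeffding's inequality, $\|\hat v_{w,j}-z_{w,j}\|\le r_j$ for all $w$ and $j$, except with probability $\delta/4$.

For each $w$, select the $j$ that maximizes $\langle w,\hat v_{w,j}\rangle-2r_j$, and denote the selected values by $\hat v_w,z_w,r_w$. Put $H(w)=\max_y\langle w,v_y\rangle$. For every $j$,
$$H(w)-\langle w,z_w\rangle+r_w\le H(w)-\langle w,z_{w,j}\rangle+3r_j.$$
Apply Lemma 2 to $(1+\langle w,\eta\rangle)/2$, with upper bound $(1+H(w))/2$ and with $m,j^*$ chosen as in the proof of Theorem 2. Except with probability $\delta/4$, the right side at $j^*$ is at most $C\bar\rho$ for all $w$. So the two nonnegative terms $H(w)-\langle w,z_w\rangle$ and $r_w$ are both at most $C\bar\rho$. In particular, every $\hat v_w$ is within $C\bar\rho$ of the convex hull of the $v_y$.

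*Every vertex is found.* Row $y$ of the pseudoinverse $V^\dagger$ has norm at most $1/c_0$. Let $w_y$ be that row, normalized. If $z=V\xi$ for a probability vector $\xi$, then
$$\langle w_y,v_y-z\rangle\ge c_0(1-\xi_y)\ge\frac{c_0}2\|v_y-z\|.$$
The net point $w$ nearest to $w_y$ therefore satisfies $\langle w,v_y-z\rangle\ge(c_0/4)\|v_y-z\|$ for all such $z$. Hence $H(w)=\langle w,v_y\rangle$ and $\|\hat v_w-v_y\|\le C\bar\rho$.

*Selection.* Let the columns of $\hat V$ be $K$ candidates that maximize $\det(\hat V^\top\hat V)$. Then $\hat V$ is within $C\bar\rho$ of $V\Xi$ for some column-stochastic $K\times K$ matrix $\Xi$. The Gram determinant is Lipschitz on bounded sets, and $\det(V^\top V)\ge c_0^{2K}$. Comparing with the candidates near $v_1,\dots,v_K$ gives $\det(\Xi)^2\ge1-C\bar\rho$.

By Hadamard's inequality, each column $\xi$ of $\Xi$ has $\max_y\xi_y\ge\|\xi\|^2\ge1-C\bar\rho$. So each column is within $C\bar\rho$ of a coordinate vector. These coordinate vectors are distinct, since otherwise $|\det\Xi|\le C\bar\rho$. Thus $\hat V$ is within $C\bar\rho$ of $V$, up to the order of the columns.

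Finally, with $\pi_s=P(S=s)$, Bayes' rule gives $P(Y=y\mid S=s)=V_{sy}(V^\dagger\pi)_y/\pi_s$. This is Lipschitz near the true $(V,\pi)$. Substitute $\hat V$ and the sample frequencies of $S$, which are within $C\sqrt{\ell/n}$ of $\pi$ except with probability $\delta/4$. ∎

## D Proof of the lower bounds

We use three standard facts (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-\mathrm{TV}$. They also sum to at least $\frac12\exp(-\mathrm{KL})$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$.

**Basic perturbation.** Let $X$ be uniform on $[0,1]$ and let $\tau(x)=-x$. Let $\eta_0=2/3$ on $[0,1/2]$ and $\eta_0=1/3$ elsewhere. This problem has $(\alpha^*,\beta^*)=(1/3,2/3)$. For $t\le1/64$ and $0<w\le1/4$, Lemma 1 shows that $\eta_0+t\mathbf 1_{[0,w]}$ has
$$\alpha^*=\frac13\cdot\frac{(1-3t)(1+6tw)}{(1-2tw)(1+3t)}\le\frac13\cdot\frac{1-3t}{1-t/2}\le\frac13-\frac t4,\tag{7}$$
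$$\beta^*=\frac23\cdot\frac{(1+3t/2)(1+6tw)}{(1+2tw)(1+3t)}\le\frac23\cdot\frac{(1+3t/2)(1+t)}{1+3t}\le\frac23-\frac t4.\tag{8}$$

**Hypotheses.** Put $f(m)=e(m)+\sqrt{\ell/(nm)}$, which is continuous and tends to infinity at $0$. Let $m_0$ be the largest $m\le1/8$ with $f(m)\ge\rho/2$, and set $t=\rho/64$. By (3), $\Gamma(m)>\rho/2\ge2t$ for $m>m_0$.

Let $\sigma_1,\sigma_2,\dots$ be the Rademacher functions on $[0,2m_0]$, extended by zero. On that interval they take values $\pm1$, have mean zero and are orthogonal. Define
$$\eta_1=\eta_0+t\mathbf 1_{[0,2m_0]},\qquad \eta_{1,i}=\eta_1+t\sigma_i.$$
Each of $\eta_0,\eta_1,\eta_{1,i}$ equals its minimum on $(1/2,1]$. Each attains its maximum on a set of mass at least $m_0$, and is within $2t$ of that maximum on $[0,1/2]$. So each has profile $\Gamma$. Each also satisfies $\min\{\pi,1-\pi,b-a\}\ge1/4$.

**Separation.** Between $\eta_0$ and $\eta_1$, both $\alpha^*$ and $\beta^*$ differ by at least $t/4$, by (7) and (8).

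From $\eta_1$ to any $\eta_{1,i}$, the endpoint $b$ increases by $t$, while $a=1/3$ and $\pi\ge1/2$ stay fixed. Since $b-a\le1/2$,
$$-\frac{\partial A}{\partial b}=\frac{(\pi-a)(1-a)}{(1-\pi)(b-a)^2}\ge\frac89,\qquad-\frac{\partial B}{\partial b}=\frac{a(\pi-a)}{\pi(b-a)^2}\ge\frac49.$$
So both parameters again differ by at least $t/4$, and they do not depend on $i$.

Under every hypothesis, $\|\cdot\|_\mu$ dominates the seminorm $\frac23\int_{1/4}^{1/2}|\cdot|$. On $(1/4,1/2]$ the posterior is the constant $(1-b)/(b-1/3)$, whose derivative in $b$ is at most $-8/3$. Hence the posteriors also differ by at least $t/4$ in this seminorm, in both comparisons.

An estimate with error below $t/8=\rho/512$ therefore decides either comparison correctly.

**Proof of Theorem 3.**

**Statement 1:** The functions $\eta_0$ and $\eta_1$ are nondecreasing in $\tau$, so the score has accuracy $(0,0)$ for both. Since $f(m_0)\ge32t$, one of two cases holds.

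*Case 1: $\sqrt{\ell/(nm_0)}\ge16t$.* The Kullback–Leibler divergence between the samples under $\eta_1$ and $\eta_0$ is at most $n\cdot2m_0t^2/(2/9)\le\ell/4$. Every test therefore errs under one of them with probability at least $\delta^{1/4}/4>\delta$.

*Case 2: $e(m_0)\ge16t$.* We first check the accuracy of the score under $\eta_{1,i}$. We have $E(\eta_{1,i}-\eta_1)^2=2m_0t^2\le\varepsilon_2$. Also $Q(u)-G(u)\le2t\min\{u,2m_0-u\}$ for $u\le2m_0$, and $Q=G$ elsewhere. Since $\pi(1-\pi)\ge1/5$, equation (5) bounds the AUC regret by $10tm_0^2\le\varepsilon_A$. So every $\eta_{1,i}$ belongs to the class.

Let $L_i$ be the likelihood ratio of the sample under $\eta_{1,i}$ relative to $\eta_1$. Under $\eta_1$,
$$E[L_iL_k]=\Big(1+t^2\int_0^{2m_0}\frac{\sigma_i\sigma_k}{\eta_1(1-\eta_1)}\Big)^n.$$
This equals $1$ for $i\ne k$ and is at most $\exp(10nm_0t^2)$ for $i=k$. The uniform mixture of $J$ alternatives therefore has
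$$\chi^2\le\frac{\exp(10nm_0t^2)}{J}.\tag{9}$$
For large $J$ this is at most $1/9$. Every test then errs with probability at least $1/3>\delta$ under one of the hypotheses.

**Statement 2:** Here $e(m_0)\ge f(m_0)/2$, so Case 2 applies. Use the score $\eta_1$, whose squared error is at most $2m_0t^2\le\varepsilon_2$ under every hypothesis of that case.

**Statement 3:** In Case 1, use the set $\{\eta_0,\eta_1\}$. In Case 2, use $\eta_1$ and $J=N-1$ alternatives. Then $nm_0t^2\le(\log N)/256$, so the bound (9) is at most $N^{10/256}/(N-1)\le1/9$.

**Statement 4:** Put $z=(\log\log n)/n$. Consider the masses $m_i=4^{-i}$ that lie in $[z^{1/2},z^{1/3}]$. Their number $J$ is of order $\log n$. Define $\theta_i\in[1/2,1]$ by $m_i=z^{1/(1+2\theta_i)}$, and put
$$t_i=\tfrac13\sqrt{z/m_i}=\tfrac13m_i^{\theta_i}=\tfrac13z^{\theta_i/(1+2\theta_i)}.$$
For large $n$, the function $\eta_0+t_i\mathbf 1_{[0,m_i]}$ belongs to $\mathcal P(\Gamma_{\theta_i},0,0)$, and $\eta_0$ belongs to all of these classes. The likelihood ratios relative to $\eta_0$ satisfy
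$$E[L_iL_k]=\Big(1+\tfrac92t_it_k\min\{m_i,m_k\}\Big)^n\le\big(\sqrt{\log n}\big)^{2^{-|i-k|}}\le1+2^{-|i-k|}\sqrt{\log n}.$$
Their uniform mixture thus has $\chi^2\le3\sqrt{\log n}/J\to0$.

Let $\mathcal E$ be the event $\hat\alpha>1/3-\min_it_i/8$. By (7), the error on $\mathcal E$ under alternative $i$ is at least $t_i/8$. Off $\mathcal E$, the error under $\eta_0$ is at least $\min_it_i/8$, which is the stated threshold for one of the $\theta_i$. The probability of $\mathcal E$ under the mixture and that of its complement under $\eta_0$ sum to $1-o(1)$. One of them is therefore at least $1/2-o(1)$. ∎
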